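# Batched Combinatorial Bandits for Maximum Value Reward Function: Each Batch Halves the Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much adaptivity is needed in the $k$-max bandit problem, where an agent selects $k$ of $n$ independent arms and observes the largest outcome and its index. This feedback has been reported to give regret comparable to semi-bandit feedback. We show that the comparison fails when actions are chosen in $B$ batches. On instances with finite supports and polylogarithmically many arms, every algorithm has regret $\tilde\Omega(T2^{-B})$ over horizon $T$. The base $2$ is exact: an algorithm that ignores the index has regret $10\,T2^{-B}+\tilde O(\sqrt{nk}\,T^{3/4})$ for arbitrary distributions. We also obtain regret $\tilde O(n^2\sqrt T)$ with $O(\log T)$ batches. Thus $\Theta(\log T)$ batches are necessary and sufficient for every regret exponent in $[1/2,1)$. Under semi-bandit feedback, two batches give exponent $2/3$ and $O(\log\log T)$ batches give exponent $1/2$.

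## 1 Introduction

In the $k$-max bandit problem, an agent repeatedly chooses $k$ out of $n$ arms with independent outcomes and earns the largest of these outcomes. Wang, Chen and Vojnović (2023) introduced *max value-index feedback*, which reveals this outcome and the arm that produced it. For distributions with finite supports they report $\tilde O(\sqrt T)$ regret, comparable to that under semi-bandit feedback, which reveals all $k$ outcomes.

Their algorithms update after every round. A platform that fills $k$ display slots may be able to revise its choices only a few times. In ordinary stochastic bandits this costs little, since one exploration batch followed by commitment gives regret $\tilde O(T^{2/3})$, and $O(\log\log T)$ batches give $\tilde O(\sqrt T)$. We ask whether the guarantees for value-index feedback can be strengthened in the same way.

They cannot. Even regret $T^{0.99}$ needs $\Omega(\log T)$ batches. The obstacle is that an arm whose outcome is always at least $x$ hides everything the other selected arms do below $x$. The agent must find and remove such arms before it can look lower, where it may meet more of them. We determine how long this can continue while the hidden outcomes still matter for the reward.

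### 1.1 Related work

The $k$-max problem with semi-bandit feedback was studied by Chen et al. (2016), and Hu and Ghuge (2026) obtain regret $\tilde O(\sqrt{nT})$ for arbitrary distributions. Simchowitz et al. (2016) study the occlusion of one arm by another for Bernoulli outcomes. Chen et al. (2025) obtain $\tilde O(T^{3/4})$ regret under value-index feedback for regular continuous distributions. Both they and Wang et al. leave open the general case of full-bandit feedback, where only the maximum is seen. We know of no earlier trade-off between batches and regret for either kind of feedback.

For multi-armed bandits, the optimal regret exponent with $B$ batches is $1/(2-2^{1-B})$ (Perchet et al., 2016; Gao et al., 2019). Gao et al. also prove an $\Omega(\log T/\log\log T)$ batch lower bound, but it concerns polylogarithmic gap-dependent regret. Ours applies to any polynomial improvement on linear worst-case regret. Table 1 compares the bounds for the $k$-max problem.

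We use several existing ideas. Hiding one layer per round is standard in adaptivity lower bounds, for example in submodular maximization (Balkanski and Singer, 2018) and reinforcement learning (Zhang et al., 2022). Expected maxima encode combinatorial problems in the hardness proof of Mehta et al. (2020). We also use the distance property of the codes of Reed and Solomon (1960), the product potential from Radzik's (1992) analysis of Newton's method, and barycentric spanners (Awerbuch and Kleinberg, 2008).

**Table 1.** Regret bounds for the $k$-max problem, up to factors polynomial in $n$, $\log T$ and, in the first row, the support sizes.

| | Feedback | Distributions | Batches | Regret |
|---|---|---|---|---|
| Wang et al. (2023) | value-index | finite supports | $T$ | $O(\sqrt T)$ |
| Chen et al. (2025) | value-index | regular continuous | $T$ | $O(T^{3/4})$ |
| Hu and Ghuge (2026) | semi-bandit | arbitrary | $T$ | $O(\sqrt T)$ |
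| Theorem 3.2 | value-index | finite supports | $B$ | $\Omega(T2^{-B})$ |
| Theorem 4.2 | full-bandit | arbitrary | $B$ | $O(T2^{-B}+T^{3/4})$ |
| Theorem 4.5 | full-bandit | arbitrary | $O(\log T)$ | $O(\sqrt T)$ |
| Proposition 5.1 | semi-bandit | arbitrary | $B$ | $O(T^{1/(2-2^{1-B})})$ |
| Proposition 5.2 | value-index | binary | $3$ | $O(T^{3/4})$ |

### 1.2 Summary of contributions

- We prove a regret lower bound of $\tilde\Omega(T2^{-B})$. It allows adaptive batch lengths, and it holds even if the agent sees the $\lfloor\log_2T\rfloor$ largest outcomes with their indices.
- We match it for $B\le\frac14\log_2T$, up to factors polynomial in $n$ and $\log T$. We also attain square-root regret with $O(\log T)$ batches. Both algorithms need only full-bandit feedback.
- We show that the obstacle disappears under semi-bandit feedback, and also for binary arms. In particular, representing an arm as a maximum of binary arms, as Wang et al. do, does not preserve the number of batches needed.

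**Organization of the paper.** Section 2 defines the problem. Section 3 gives the lower bound and Section 4 the algorithms. Section 5 treats the two easier cases, and Section 6 concludes. Full proofs are in the Appendix.

## 2 Problem formulation

An *instance* consists of distribution functions $F_1,\dots,F_n$ of outcomes $X_1,\dots,X_n\in[0,1]$, independent across arms and rounds. As in Wang et al., the actions are $\mathcal F=\{S\subseteq[n]:|S|=k\}$. Playing $S$ yields and reveals $\max_{i\in S}X_i$, together with a maximizing index. Ties are broken by a fixed order.

Define
$$G_S(x)=\prod_{i\in S}F_i(x),\qquad L_y(S)=\int_y^1G_S(x)\,dx,\qquad L(S)=L_0(S).$$
The expected reward of $S$ is $1-L(S)$, so we call $L(S)$ its *loss*. Let $S^*$ minimize the loss, and let $\Delta_S=L(S)-L(S^*)$ be the *gap* of $S$. The regret is $R(T)=\mathbb E\sum_{t=1}^T\Delta_{S_t}$, where $T\ge2$. We compare with the exact optimum and do not restrict computation.

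A *$B$-batch algorithm* divides the horizon into at most $B$ batches. It chooses the length and all actions of a batch using only earlier batches and its own randomness.

## 3 Lower bound for distributions with finite supports

### 3.1 Hard instances

Let $T$ be sufficiently large and $1\le B\le\log_2T$. Put
$$d=\lceil8\ln(2BT)\rceil,\qquad \kappa=\lceil7\log_2d\rceil,\qquad q=2^\kappa,\qquad D=d\kappa,$$
and choose a prime $p\in[8BD,16BD]$. For $r\in[p]$ and a word $v\in\{0,1\}^D$, define the integer
$$h_r(v)=\sum_{t=1}^Dv(t)\,(r^{t-1}\bmod p)\in\{0,\dots,Dp-1\}.$$
A nonzero polynomial of degree less than $D$ over $\mathbb F_p$ has fewer than $D$ roots. Hence
$$v\ne v'\quad\Longrightarrow\quad|\{r:h_r(v)=h_r(v')\}|\le p/(8B).\tag{3.1}$$

**Arms.** There are $B$ levels, each with $d$ *locks* and $p$ *registers*. A lock consists of $q$ arms labelled by $\{0,1\}^\kappa$. A register consists of $Dp$ arms labelled $0,\dots,Dp-1$.

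For $u=(u_1,\dots,u_B)\in(\{0,1\}^D)^B$, define a set $S(u)$ as follows. Split $u_j$ into $d$ blocks of $\kappa$ bits. At level $j$, take all arms of the $m$th lock except the one labelled by the $m$th block. From register $r$, take only the arm labelled $h_r(u_j)$. We call the sets $S(u)$ *regular*, and let $k$ be their common size. For large $T$,
$$n=B(dq+Dp^2)\le(\log_2T)^{10},\qquad n-k\le BDp^2\le256d^6\kappa^3\le q/2.\tag{3.2}$$

Regularity is equivalent to the following $E=B(d+2p)$ linear equations in the indicator vector of $S$:

- Each lock has one omitted arm.
- Each register has one selected arm.
- In each register $r$, the selected labels sum to the total contribution to $h_r$ of the omitted lock labels at that level.

The coefficients are integers of magnitude at most $n$, and the constants are integers of magnitude at most $n^2$. Spreading each constant over the $k$ selected arms, we write the equations on $\mathcal F$ as
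$$\phi_l(S):=\sum_{i\in S}c_{l,i}=0,\qquad l\in[E].$$
Here $|c_{l,i}|\le2n^2$, and $\phi_l$ takes integer values on $\mathcal F$. Also, $2E+3\le n$.

**Outcomes.** We set $X_i=\max\{U_i,V_i\}$, with all $U_i,V_i$ independent.

The variables $U_i$ penalize irregular actions. Let $\eta=1/(k(2E+1))$ and $t_0=1$, and put $t_m=t_{m-1}-e^{k\eta m}/(12E)$ for $m\in[2E]$. Then $t_{2E}>1/2$. Define
$$\Pr(U_i\le x)=\begin{cases}\exp\left(-\eta\left(m+\dfrac{(-1)^mc_{\lceil m/2\rceil,i}}{4n^2}\right)\right),&t_m\le x<t_{m-1},\\[2mm] e^{-1/k},&0\le x<t_{2E},\end{cases}$$
with value $1$ at $x=1$. This is a distribution function because each $m$ is perturbed by at most $1/2$.

The variables $V_i$ depend on a secret $z\in(\{0,1\}^D)^B$. The lock arms omitted by $S(z)$ are *blockers*, and the register arms selected by $S(z)$ are *keys*. Put $\tau=n^{-11}/1000$ and $a_{B+1}=0$, and for $j=B,\dots,1$ let
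$$w_j=4(B+1-j)\tau,\qquad b_j=a_{j+1}+\tau,\qquad a_j=b_j+w_j.$$
Thus $a_1\le5B^2\tau\le n^{-9}/200$. A blocker at level $j$ has $V_i=b_j$. A key at level $j$ has $V_i=a_j$ with probability $1-2^{-1/p}$, and $V_i=0$ otherwise. All other arms have $V_i=0$.

Call this instance $\nu_z$. Each arm takes at most $n$ values.

### 3.2 Properties of reward functions and the regret bound

**Lemma 3.1.** *In $\nu_z$, the action $S(z)$ is optimal, and every other action has gap at least $e^{-1}\tau2^{-B}$.*

The difficulty is that a blocker is useful, since it guarantees a minimum reward. The variables $U_i$ and property (3.1) make the agent pay for it by giving up almost all keys of that level. These keys would have halved $G_S$ on $[b_j,a_j)$, so the cost is about $e^{-1}2^{-j}w_j$. The blocker saves about $e^{-1}\sum_{l>j}2^{-l}w_l$, which is slightly less.

**Theorem 3.2.** *Let $T$ be sufficiently large and $1\le B\le\log_2T$. For every $B$-batch algorithm with value-index feedback, some instance $\nu_z$, with $n\le(\log_2T)^{10}$ arms, satisfies*
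$$R(T)\ge\frac{T\,2^{-B}}{6000\,n^{11}}.$$
*This remains true if the feedback contains the $\lfloor\log_2T\rfloor$ largest selected outcomes and their indices.*

**Proof sketch.** By (3.2), every action contains at least half of every lock. An agent that does not know $z_j$ therefore selects blockers of level $j$ throughout a batch, with high probability. These hide $z_{j+1},\dots,z_B$. The agent learns at most one word per batch, so it never plays $S(z)$.

## 4 Algorithms and regret bounds for arbitrary distributions

### 4.1 Measurements

The algorithms of this section use only the maximum value, rounded down to a multiple of $1/T$. This is equivalent to rounding each outcome, and it changes the regret by at most $1$. We therefore take all instances to be supported on this grid.

To *measure* $S$ to precision $\delta$, play it $N=\lceil16\ln(2T)/\delta^2\rceil$ times and record the empirical distribution function $\hat G_S$. An instance is *consistent* if every completed measurement satisfies
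$$\sup_x\left|\sqrt{G_S(x)}-\sqrt{\hat G_S(x)}\right|\le\delta/2.$$
By Chernoff's bound and the inequality $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, the true instance violates this at a given point with probability at most $2e^{-N\delta^2/4}$. There are at most $T$ measurements and $T+1$ points. So the true instance stays consistent with probability at least $1-1/T$.

We work on this event, whose complement adds at most $1$ to the regret. An algorithm that finds no consistent instance, or reaches its last permitted batch without committing, plays a fixed action to the end. All algorithms stop at time $T$.

To *probe* $P$ means to measure, in one batch, $P$ and all actions obtained from it by exchanging one arm. There are at most $n^2$ of these. In the lemmas below, $G$ and $G'$ belong to any two consistent instances.

**Lemma 4.1.** *Let $0<\varepsilon\le1/4$. If $P$ is probed to precision $\varepsilon^{3/2}/(8k)$ and $\hat G_P(y)\ge4\varepsilon$, then $|G_S(x)-G'_S(x)|\le\varepsilon$ for all $S\in\mathcal F$ and $x\ge y$.*

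### 4.2 Algorithm for a given number of batches

Algorithm 1 maintains a depth above which all actions are known accurately. It probes actions that have small loss above this depth and are unlikely to fall below it. One of them is either nearly optimal or reveals a substantial new interval.

> **Algorithm 1.** Set $\varepsilon=\sqrt{nk}\,T^{-1/4}\ln T$, $\beta=1+1/B$ and $y_0=1$.
>
> For $b=0,\dots,B-2$:
> 1. Choose a consistent instance, and denote its quantities by a tilde.
> 2. For each threshold $\theta=\varepsilon\beta^m$, $0\le m\le\lceil2B\ln(1/\varepsilon)\rceil$, choose a minimizer of $\tilde L_{y_b}(S)$ subject to $\tilde G_S(y_b)\le\theta$, if this is feasible. Call these actions *anchors*.
> 3. In one batch, probe these anchors to precision $\varepsilon^{3/2}/(8k)$.
> 4. Let $y_{b+1}$ be the least $x$ such that $\hat G_P(x)\ge4\varepsilon$ for some anchor $P$ probed so far.
>
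> In the last batch, choose a consistent instance and play the anchor with the smallest loss in it.

**Theorem 4.2.** *For $1\le B\le\log_2T$, there is a $B$-batch algorithm with full-bandit feedback such that, on every instance,*
$$R(T)\le10\,T2^{-B}+O\big(\sqrt{nk}\,T^{3/4}\log T\big).$$

**Proof sketch.** Consider the part of the loss of $S^*$ below the current depth, and the value of $G_{S^*}$ at that depth. Until a good anchor is found, each batch divides their product by almost $4$. The gap of the best anchor is at most about the square root of this product.

### 4.3 Algorithm for square-root regret

For smaller regret, accurate measurements must be confined to nearly optimal actions. Let $\gamma=n^2\sqrt{\ln^3T/T}$. We assume $\gamma\le10^{-3}$, since Theorem 4.5 is otherwise trivial. Call $y$ *mapped* if any two consistent instances satisfy
$$\left|\sqrt{G_S(x)}-\sqrt{G'_S(x)}\right|\le\sqrt\gamma\qquad\text{for all }S\in\mathcal F,\ x\ge y.$$

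**Lemma 4.3.** *Given an action $P$ with $G_P(y)\ge\gamma$ in every consistent instance, two batches with $O(n^4\log^2T/\gamma)$ plays suffice to map $y$.*

**Lemma 4.4.** *Let $y$ be mapped and $\mathcal A\subseteq\mathcal F$. One can choose $\mathcal D\subseteq\mathcal A$ of size $O(n^2\log T)$ such that, after its members are measured to precision $\delta\le\sqrt\gamma/2$,*
$$|G_S(x)-G'_S(x)|\le32n\delta+25\gamma\qquad\text{for all }S\in\mathcal A,\ x\ge y.$$

In Algorithm 2, to *test* $S$ means to measure it to precision $2\sqrt\gamma$. It *passes* if $\int_0^y\hat G_S\le\varepsilon/20$.

> **Algorithm 2.** Set $\varepsilon=1$, $y=\bar y=1$ and $\mathcal A=\mathcal F$.
>
> While $\varepsilon\ge1000\gamma$:
> 1. Delete from $\mathcal A$ each $S$ with $\int_y^{\bar y}G_S>\varepsilon$ in every consistent instance.
> 2. Choose $\mathcal D$ by Lemma 4.4 and test its members.
> 3. Measure them to precision $\min\{\sqrt\gamma/2,\ \varepsilon/(1024n)\}$.
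> 4. Choose a consistent instance, let $S'$ minimize its $\tilde L_y$ over $\mathcal A$, and test $S'$.
> 5. Keep only those $S\in\mathcal A$ with $\tilde L_y(S)\le\tilde L_y(S')+\varepsilon/4$. Set $\bar y\leftarrow y$ and $\varepsilon\leftarrow\varepsilon/2$.
>
> If an action $P$ fails in step 2 or 4, abandon the iteration and *descend*: replace $y$ by the least $y'$ with $\hat G_P(y')\ge4\gamma$, map it by Lemma 4.3, and return to step 1.
>
> After the loop, play the last $S'$ to the end.

**Theorem 4.5.** *With full-bandit feedback, Algorithm 2 uses $O(\log T)$ batches and has regret $O\big(n^2\sqrt{T\log^3T}\big)$ on every instance.*

The three theorems give the following directly.

**Corollary 4.6.** *Fix $\alpha\in[1/2,1)$. Under value-index or full-bandit feedback, consider a regret guarantee of $T^\alpha$ times a polynomial in $n$, $\log T$ and the largest support size. It requires $(1-\alpha)\log_2T-O(\log\log T)$ batches. It is attainable with $O(\log T)$ batches, and with $\lceil(1-\alpha)\log_2T\rceil$ batches if $\alpha\ge3/4$.*

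## 5 Semi-bandit feedback and binary distributions

The first proposition is a direct adaptation of batched elimination (Perchet et al., 2016; Gao et al., 2019). We include it to complete the separation between the feedback models.

**Proposition 5.1.** *Under semi-bandit feedback, $B$ batches suffice for regret $O\big(Bnk\sqrt{\log T}\;T^{1/(2-2^{1-B})}\big)$.*

The second concerns the main setting of Wang et al., in which $X_i=v_i$ with probability $p_i$ and $X_i=0$ otherwise. The values $v_i>0$ are distinct, and all parameters are unknown.

**Proposition 5.2.** *For such binary arms with value-index feedback, three batches suffice for regret $O(\sqrt{nk}\,T^{3/4}\log T)$.*

The requirement to fill all $k$ slots is also essential to the lower bound. If the agent is given $k$ extra arms known to be identically zero, Lemma 4.1 applies to them with $y=0$. Two batches then give regret exponent $3/4$.

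## 6 Conclusion

Value-index feedback needs exponentially more batches than semi-bandit feedback to reach square-root regret. With polylogarithmically many arms and $B\le\frac14\log_2T$, the worst-case regret is $\tilde\Theta(T2^{-B})$, with or without the index.

We have not determined the leading constant in the number of batches for regret exponents below $3/4$. The lower bound is asymptotic, with a large logarithmic factor, and it does not concern regret against a constant-factor approximation. Our algorithms are not computationally efficient.

## Appendix A. Comparing consistent instances

Fix $x$ and two consistent instances, and write $g_S=\sqrt{G_S(x)}$ and $g'_S=\sqrt{G'_S(x)}$. Suppose that $\mathbf 1_S=\sum_r\alpha_r\mathbf 1_{P_r}$, where each $P_r$ has been measured to precision $\delta$ and $g_{P_r}\ge2\delta$.

Then $|\ln(g'_{P_r}/g_{P_r})|\le2\delta/g_{P_r}$. Every arm involved has $F_i(x)>0$ in both instances, so $\ln g_S=\sum_r\alpha_r\ln g_{P_r}$, and likewise for $g'$. Since $e^{-s}\ge1-s$,
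$$g'_S\ge g_S\Big(1-2\delta\sum_r|\alpha_r|/g_{P_r}\Big).\tag{A.1}$$

Now suppose that $P$ has been probed to precision $\delta$. Pair the arms $i_1,\dots,i_m$ of $S\setminus P$ with the arms $j_1,\dots,j_m$ of $P\setminus S$, and put $P_r=P-j_r+i_r$. Then $\mathbf 1_S=\sum_r\mathbf 1_{P_r}-(m-1)\mathbf 1_P$. If $\mu=\min\{g_P,g_{P_1},\dots,g_{P_m}\}$ is positive, then
$$g'_S\ge g_S(1-4k\delta/\mu).\tag{A.2}$$
This follows from (A.1) when $\mu\ge2\delta$, and is trivial otherwise.

## Appendix B. Proofs

### B.1 Proof of Lemma 3.1

Write $S^*=S(z)$. Every action has $G_S=e^{-1}$ on $[a_1,t_{2E})$, and
$$\int_{t_{2E}}^1G_S=\frac1{6E}\sum_{l=1}^E\cosh\left(\frac{\eta\,\phi_l(S)}{4n^2}\right).$$
This equals $1/6$ for regular $S$. For irregular $S$, some $|\phi_l(S)|\ge1$. Using $\cosh s\ge1+s^2/2$, $\eta\ge n^{-2}$ and $E\le n/2$, the integral then exceeds $1/6$ by at least $n^{-9}/96$. Hence an irregular action satisfies
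$$L(S)-L(S^*)\ge n^{-9}/96-a_1\ge\tau.$$

Now let $S=S(u)$, and let $j$ be the first level with $u_j\ne z_j$. The action $S^*$ contains every key and no blocker, so $G_{S^*}=e^{-1}2^{-l}$ on $[a_{l+1},a_l)$. We compare the two actions on three ranges.

- On $[a_j,1]$, we have $\int G_S=\int G_{S^*}$. Both actions are regular, and they agree on all earlier levels.
- On $[b_j,a_j)$, property (3.1) gives $G_S\ge e^{-1}2^{-(j-1)}2^{-1/(8B)}$.
- On $[0,b_j)$, we have $G_S\ge0$ and
$$e\int_0^{b_j}G_{S^*}=\sum_{l=j+1}^B2^{-l}w_l+\tau\sum_{l=j}^B2^{-l}\le2^{-j}(w_j-2\tau).$$

Since $2^{-s}\ge1-s$ for $s\ge0$, and $w_j\le4B\tau$, we conclude that
$$e\,2^j\big(L(S)-L(S^*)\big)\ge w_j\big(2^{1-1/(8B)}-1\big)-(w_j-2\tau)\ge2\tau-\frac{w_j}{4B}\ge\tau.\qquad\square$$

### B.2 Proof of Theorem 3.2

Draw $z$ uniformly. For $0\le j\le B$, let $\nu^j$ be obtained from $\nu_z$ by setting $V_i=0$ at levels $j+1,\dots,B$. Thus $\nu^j$ depends only on $z_1,\dots,z_j$, and $\nu^B=\nu_z$. Couple the runs on these instances by using the same internal randomness and the same variables $U_i$. Also use a common coin for each arm and round, which determines $V_i$ if the arm is a key. All this randomness is independent of $z$.

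Let $\mathcal S_j$ be the list of actions in batch $j$ of the run on $\nu^{j-1}$. It has at most $T$ entries and is independent of $z_j$. By (3.2), a fixed action contains each of the $d$ blockers of level $j$ with probability at least $1/2$, independently. By Hoeffding's inequality, it contains fewer than $d/4$ of them with probability at most $e^{-d/8}$. So, with probability at least $1-BTe^{-d/8}\ge1/2$, every action of every $\mathcal S_j$ contains at least $d/4\ge\log_2T$ blockers of level $j$.

On this event, we claim that the runs on $\nu^j,\dots,\nu^B$ agree through batch $j$. This is trivial for $j=0$. If it holds for $j-1$, then all these runs play $\mathcal S_j$ in batch $j$. In each of its rounds, at least $\log_2T$ selected outcomes are at least $b_j$. The outcomes that are at least $b_j$, and their indices, are the same in all these runs, because later levels have $V_i\le a_{j+1}<b_j$. The feedback is therefore the same, which proves the claim.

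Thus, with probability at least $1/2$, every action played on $\nu_z$ contains a blocker and so differs from $S(z)$. By Lemma 3.1, the regret averaged over $z$ is at least $T\tau2^{-B}/(2e)\ge T2^{-B}/(6000n^{11})$. $\square$

### B.3 Proof of Lemma 4.1

For $x\ge y$, every consistent instance has $g_P\ge\sqrt\varepsilon$. In (A.2), we have $g_{P_r}\ge g_P\sqrt{F_{i_r}(x)}\ge g_Pg_S$, so $\mu\ge\sqrt\varepsilon\,g_S$. Hence
$$g_S-g'_S\le4k\delta/\sqrt\varepsilon=\varepsilon/2,$$
which also holds when $g_S=0$. Exchange the two instances and use $|G_S-G'_S|\le2|g_S-g'_S|$. $\square$

### B.4 Proof of Theorem 4.2

The bound is trivial if $B=1$ or $\varepsilon>1/4$. Otherwise run Algorithm 1, and let $\Gamma$ be the smallest gap of any anchor. We show that $\Gamma\le10\cdot2^{-B}+13\varepsilon$. Assume $\Gamma>13\varepsilon$, and define
$$H=G_{S^*}+2\varepsilon,\qquad H_b=H(y_b),\qquad\rho_b=\int_0^{y_b}H+\Gamma-13\varepsilon>0.$$

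Fix $0\le b\le B-2$. The instance chosen in step 1 is accurate to within $\varepsilon$ on $[y_b,1]$, by Lemma 4.1, or trivially if $b=0$. The largest threshold is at least $1$. The least threshold $\theta\ge\tilde G_{S^*}(y_b)$ is at most $\beta(G_{S^*}(y_b)+\varepsilon)$. Its anchor $P$ therefore satisfies
$$L_{y_b}(P)\le L_{y_b}(S^*)+2\varepsilon,\qquad G_P(y_b)\le\beta H_b.$$
Below $y_{b+1}$ we have $\hat G_P<4\varepsilon$, and hence $G_P\le9\varepsilon$. With $w=y_b-y_{b+1}\in[0,1]$, this gives
$$L(S^*)+\Gamma\le L(P)\le L_{y_b}(S^*)+11\varepsilon+\beta wH_b,$$
and so
$$\rho_b\le\beta wH_b.\tag{B.1}$$

As $H$ is nondecreasing, $\rho_{b+1}\le\rho_b-wH_{b+1}$. Together with (B.1), this yields
$$\frac{\rho_{b+1}}{\rho_b}+\frac{H_{b+1}}{\beta H_b}\le1.$$
By the arithmetic–geometric mean inequality, $\rho_{b+1}H_{b+1}\le(\beta/4)\rho_bH_b$. We have $\rho_0\le1$, because $L(S^*)+\Gamma$ is the loss of an action, and $H_0\le2$. Applying (B.1) once more,
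$$(\Gamma-13\varepsilon)^2\le\rho_{B-2}^2\le\beta\rho_{B-2}H_{B-2}\le2\beta^{B-1}4^{2-B}\le100\cdot4^{-B},$$
as required.

Each anchor is measured to precision $\delta=\varepsilon^{3/2}/(8k)$, so its loss differs by at most $2\delta$ between consistent instances. The final action thus has gap at most $\Gamma+4\delta\le10\cdot2^{-B}+14\varepsilon$. The earlier batches contain $O(B^2n^2k^2\varepsilon^{-3}\log^2T)=O(\varepsilon T)$ plays in total. $\square$

### B.5 Proof of Lemma 4.3

Let $\delta=\sqrt\gamma/(32k)$, and probe $P$ to precision $\delta$ in the first batch. For $x\ge y$, put $M(x)=\max_Sg_S(x)\ge\sqrt\gamma$. A maximizer $Q$ consists of $k$ arms with the largest $F_i(x)$. Hence, in (A.2) with $S=Q$, we have $\mu=g_P\ge\sqrt\gamma$. It follows that
$$M'(x)\ge g'_Q(x)\ge M(x)/2\tag{B.2}$$
for any two instances that are consistent after this batch.

Choose one such instance, denoted by a tilde. Split the grid points of $[y,1]$ into $O(\log T)$ intervals, on each of which the nondecreasing function $\tilde M$ varies by a factor of at most $2$. For each interval, take a maximizer $Q$ for this instance at its first point $x_0$. Probe all these actions to precision $\delta$ in the second batch.

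For $x$ in the interval of $Q$, two applications of (B.2) show that every consistent instance has
$$g_Q(x)\ge g_Q(x_0)\ge\tilde M(x_0)/2\ge\tilde M(x)/4\ge M(x)/8.$$
For any action $S$, and any $i\in S\setminus Q$ and $j\in Q\setminus S$, we have
$$g_{Q-j+i}\,g_{S-i+j}=g_Q\,g_S.$$
Therefore $g_{Q-j+i}\ge g_Qg_S/M\ge g_S/8$, and also $g_Q\ge g_S/8$. Now (A.2), applied to the probe of $Q$, gives $g_S-g'_S\le32k\delta=\sqrt\gamma$. By symmetry, $y$ is mapped.

There are $O(\log T)$ probes, each with $O(n^2k^2\log T/\gamma)$ plays. $\square$

### B.6 Proof of Lemma 4.4

Choose a consistent instance, denoted by a tilde. The function $\sum_i\ln\max\{\tilde F_i(x),\gamma\}$ has nondecreasing summands and takes values in $[n\ln\gamma,0]$. Split the grid points of $[y,1]$ into $O(n\log T)$ intervals, on each of which it varies by at most $\ln4$. Fix an interval with last point $x_1$, and let $\omega_S=\tilde g_S(x_1)$.

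If $\omega_S<4\sqrt\gamma$, then every consistent instance has $G_S\le25\gamma$ on the interval, because $y$ is mapped. The claim holds for such $S$.

Otherwise, each $i\in S$ has $\tilde F_i(x_1)\ge16\gamma$, so its truncation at $\gamma$ is inactive throughout the interval. Thus $\tilde g_S\ge\omega_S/2$ there, and every consistent instance satisfies
$$\omega_S/4\le g_S\le2\omega_S.$$
Among the vectors $\omega_S\mathbf 1_S$ of these actions $S\in\mathcal A$, choose a basis of their span with maximum volume. Put the corresponding actions $P_r$, of which there are at most $n$, into $\mathcal D$. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis. That is,
$$\mathbf 1_S=\sum_r\alpha_r\mathbf 1_{P_r},\qquad|\alpha_r|\le\omega_{P_r}/\omega_S.$$
Since $g_{P_r}\ge\sqrt\gamma\ge2\delta$, inequality (A.1) gives $g_S-g'_S\le16n\delta$. By symmetry, $|G_S-G'_S|\le32n\delta$. $\square$

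### B.7 Proof of Theorem 4.5

**Tests.** A tested action satisfies $G_S\le2\hat G_S+2\gamma$ and $\hat G_S\le2G_S+2\gamma$. If it passes, then $\int_0^yG_S\le\varepsilon/8$. If $P$ fails, then $y'<y$ and
$$\varepsilon/20<\int_0^y\hat G_P\le6\gamma+2(y-y')G_P(y).$$
Hence
$$(y-y')\,G_P(y)\ge\varepsilon/50.\tag{B.3}$$
Moreover, $G_P(y')\ge\gamma$ in every consistent instance, so Lemma 4.3 applies.

**Invariant.** At the start of each iteration, $y$ is mapped, $S^*\in\mathcal A$, and
$$|L_{\bar y}(S)-L(S^*)|\le\varepsilon\qquad\text{for all }S\in\mathcal A.$$
This holds initially. It implies $\int_0^{\bar y}G_{S^*}\le\varepsilon$, so step 1 keeps $S^*$, and an iteration that ends in a descent preserves the invariant. Because $y$ is mapped, every action kept in step 1 satisfies
$$\int_y^{\bar y}G_S\le2\varepsilon+2\gamma\le3\varepsilon.\tag{B.4}$$

After step 3, Lemma 4.4 gives $|\tilde L_y-L_y|\le\varepsilon/32+25\gamma\le\varepsilon/16$ on $\mathcal A$. If $S'$ passes its test, then
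$$L(S^*)\le L(S')\le\tilde L_y(S')+\tfrac{3\varepsilon}{16},\qquad\tilde L_y(S')\le\tilde L_y(S^*)\le L(S^*)+\tfrac{\varepsilon}{16}.$$
Thus $\Delta_{S'}\le\varepsilon/4$, step 5 keeps $S^*$, and every action it keeps has $|L_y(S)-L(S^*)|\le3\varepsilon/8$. This proves the invariant for $\varepsilon/2$.

**Number of batches.** Step 5 is executed $O(\log T)$ times. To count descents, consider $J=\max_{S\in\mathcal A}G_S(y)$ just after step 1. This quantity never increases. By (B.3), a descent lowers $y$ by at least $\varepsilon/(50J)$, and can occur only if $J\ge\varepsilon/50\ge\gamma$.

Take $300$ consecutive descents, starting from the value $J$. They lower $y$ by at least $6\varepsilon/J$. After the next step 1, (B.4) and monotonicity of $G_S$ give $G_S(y)\le J/2$ for every remaining action. So there are $O(\log T)$ disjoint stretches of $300$ consecutive descents, and hence $O(\log T)$ iterations in total. Each iteration uses at most five batches.

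**Regret.** Tests and mapping use $O(n^4\log^2T/\gamma)$ plays per iteration. The actions measured in step 3 have passed their tests, so the invariant and (B.4) bound their gaps by $5\varepsilon$. That step therefore costs
$$O\big(n^2\log^2T\,(\gamma^{-1}+n^2\varepsilon^{-2})\,\varepsilon\big)=O(n^4\log^2T/\gamma).$$
The final action has gap at most $500\gamma$. The total regret is $O(n^4\log^3T/\gamma+\gamma T)$, which is the stated bound. $\square$

### B.8 Proof of Proposition 5.1

Let $a=T^{1/(2-2^{1-B})}$ and $N_b=\lceil a^{2-2^{1-b}}\rceil$. Initially all actions are active. In batch $b<B$, for each arm in some active action, play one active action containing it $N_b$ times.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-1/T$, each resulting empirical distribution function has uniform error at most $\sqrt{\ln(2T)/N_b}$. Their products estimate every active loss to within $\xi_b=k\sqrt{\ln(2T)/N_b}$. Delete the actions whose estimate exceeds the smallest by more than $2\xi_b$. This keeps $S^*$ and leaves only gaps of at most $4\xi_b$. In the last batch, play any active action.

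The first batch costs $O(na)$. Batch $b+1$ costs at most $4nN_{b+1}\xi_b=O(nka\sqrt{\log T})$. This covers the last batch too, since $N_B=T$. $\square$

### B.9 Proof of Proposition 5.2

Take $\varepsilon$ and the probing precision from Algorithm 1. We may assume $\varepsilon\le1/4$, which implies $n\le T$. We do not round observations. The true and empirical distribution functions jump only at $0,v_1,\dots,v_n$, so the union bound of Section 4.1 and Lemma 4.1 still hold.

Probe any action $P$, and let $y$ be the least point with $\hat G_P(y)\ge4\varepsilon$. If $y=0$, Lemma 4.1 gives every loss to within $\varepsilon$, and we commit to the estimated best action.

Otherwise $y=v_j$ for an observed winner $j$, and
$$G_P(y)\ge\varepsilon,\qquad G_P(y-)\le9\varepsilon.$$
The corresponding empirical ratio estimates $1-p_j=G_P(y-)/G_P(y)$ to within $\varepsilon$. Since $G_S(y-)=G_S(y)(1-p_j)^{\mathbf 1\{j\in S\}}$, we know every $G_S(y-)$ to within $2\varepsilon$. We therefore know
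$$\bar L(S):=L_y(S)+y\,G_S(y-)\ge L(S)$$
to within $3\varepsilon$.

Let $K$ be the set of arms that have won with a value of at least $y$. An arm with $v_i\ge y$ and $p_i\ge\varepsilon/k$ wins with probability at least $p_iG_P(y)\ge\varepsilon^2/k$ in one of the measured actions. With probability at least $1-1/T$, all such arms belong to $K$. Then every action $A$ satisfies
$$\prod_{i\in A\cap K}F_i(x)\le G_A(x)+\varepsilon\qquad\text{for }x\ge y\text{ and for }x=y-.\tag{B.5}$$

Suppose that some action $Q\subseteq K$ has an estimate of $G_Q(y-)$ of at least $11\varepsilon$. Its arms are binary with values at least $y$, so $G_Q(0)=G_Q(y-)\ge9\varepsilon$. Probing $Q$ in the second batch gives $\hat G_Q(0)\ge4\varepsilon$, and we commit as in the case $y=0$.

Otherwise, every action $Q\subseteq K$ has $G_Q(y-)\le13\varepsilon$, and we commit to the minimizer of the estimated $\bar L$. To bound its gap, let $W=K\cap(S^*\cup P)$.

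- If $|W|\le k$, choose an action $S\supseteq W$. Then (B.5) for $A=P$ gives $G_S(y-)\le10\varepsilon$.
- If $|W|>k$, choose an action with $K\cap S^*\subseteq S\subseteq W$. Then $G_S(y-)\le13\varepsilon$.

In both cases, (B.5) for $A=S^*$ gives $L_y(S)\le L(S^*)+\varepsilon$. Hence $\bar L(S)\le L(S^*)+14\varepsilon$, and the committed action has gap at most $20\varepsilon$. The probes use $O(\varepsilon T)$ plays, which completes the proof. $\square$
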